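# One Neighbor Is Enough: A Sharp Step-Size Threshold for Contextual Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study contextual stochastic optimization with decision-dependent uncertainty and offline data. The contextual gradient descent (CGD) algorithm of Liu et al. moves along a weighted average of historical loss gradients, and its guarantees presuppose that this average is a consistent estimator. We ask whether it has to be. We take $k$-nearest-neighbor weights with $k$ fixed, possibly $k=1$, so that the gradient error does not vanish as the sample size $N$ grows. Suppose there are $d$ decision variables and $p$ covariates, the loss is strongly convex, the gradient noise is non-degenerate, and the step size is $N^{-a}$. We prove a phase transition at

$$a^*=\frac{1}{d+p}\cdot\frac{d^2+d}{d^2+d+1}.$$

For $a<a^*$, the algorithm reaches a polynomially small neighborhood of the stable point and stays there forever. For $a^*<a<1/(d+p)$, it freezes near its initial point, and we find the exact exponent of the distance it travels. With one neighbor it freezes for every $a>a^*$. Exact minimization of the weighted sample average with the same weights can fail even without decision dependency.

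**Key words:** contextual optimization, decision dependency, nearest neighbors, phase transition

## 1 Introduction

A manager who observes a covariate $z\in\mathbb R^p$ and takes a decision $x\in\mathcal X\subset\mathbb R^d$ often changes the distribution $P_{x,z}$ of the uncertain outcome by doing so. The resulting problem is

$$\min_{x\in\mathcal X}\ g(x)=\mathbb E_{Y\sim P_{x,z}}[l(x,Y)]. \tag{1}$$

Only historical records $(X_i,Z_i,Y_i)_{i=1}^N$ are available. Weighted sample average approximation (wSAA) replaces the expectation by an average over records resembling $(x,z)$ (Bertsimas and Kallus 2020). The resulting objective is hard to minimize because the weights depend on $x$.

Liu et al. (n.d.) instead apply the weights to $\nabla_xl$ and descend along the resulting *contextual gradient*. Their analysis assumes that this vector converges to the conditional mean gradient. Under strong convexity, CGD then approaches the *stable point*, the decision that is optimal for the distribution it induces.

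One of their experiments suggests that this assumption may not be what makes the method work. They use $k=\lceil0.1\sqrt N\rceil$ nearest neighbors and find that performance levels off near $N=300$. At that sample size, $k=2$.

This raises the question of the present paper: **can CGD be consistent when the contextual gradient is not?**

Two effects compete. As the iterate moves it meets new records, so it might average their errors as stochastic gradient descent does. But CGD is deterministic and its dataset is fixed. Whenever it revisits a location it repeats the same error, and it may circle there forever. We determine which effect prevails.

### 1.1 Contributions

**First, a fixed number of neighbors suffices.** With step size $N^{-a}$ and $0<a<a^*$, the unmodified algorithm is consistent for the stable point at a polynomial rate (Theorem 1). The guarantee covers all late iterates at once. It needs no averaging, randomization, early stopping or deletion of used records.

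**Second, the threshold is sharp.** For $a^*<a<1/(d+p)$ and every fixed $k$, the total progress of CGD over infinitely many iterations is $N^{-(d^2+d+1)(a-a^*)+o(1)}$ (Theorem 2). In this range a typical step jumps over polynomially many nearest-neighbor cells, and the algorithm still freezes. For $k=1$ we settle every exponent other than $a^*$.

**Third, CGD can succeed where exact wSAA fails.** The contextual gradient was introduced to save computation. With fixed $k$ it is also statistically different: Proposition 1 gives an instance on which exact wSAA has constant regret while CGD is asymptotically optimal.

### 1.2 Examples

Our assumptions cover smooth versions of two applications proposed by Liu et al.

**Location on a continuous map.** Let $l(x,y)=\frac12\|x-y\|^2$, where the demand location $y\in\mathbb R^2$ responds to the store location $x$. The critical step size is $N^{-6/(7(2+p))}$.

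**Investment allocation.** Let $l(x,y)=\frac\gamma2\|x\|^2-x^\top y$, where the return vector $y$ responds to the investment $x$. For one project and no covariates, the critical step size is $N^{-2/3}$.

Their price-setting newsvendor is not covered, since its loss is non-smooth and its gradient has no density.

### Organization

Section 2 discusses related work and Section 3 gives the model. Section 4 describes the algorithm and the mechanism behind the threshold. Section 5 states the main results and Section 6 concludes. Proofs are in the E-Companion.

### Notations

We write $m=d+p$ and $\nabla l=\nabla_xl$. The norm is Euclidean and $B(x,r)$ is a closed ball. The dimensions and $k$ stay fixed as $N\to\infty$. "W.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $N$.

## 2 Literature Review

Existing guarantees for local weights in decision-dependent problems proceed through consistent estimation. Bertsimas and Kallus (2020) let the neighborhoods contain a growing number of records. Liu et al. assume a consistent contextual gradient. Sun and Yu (2026) analyze a residual-based method, whose nearest-neighbor guarantees use $k/\log N\to\infty$. None of these results applies to fixed $k$.

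Stable points were introduced by Perdomo et al. (2020). Mendler-Dünner et al. (2020) reach them by stochastic gradient descent, drawing a new observation at each deployed decision. We use the drift inequality (2) from this line of work. Passive stochastic approximation finds roots from observational data by processing the records sequentially with kernel weights (Härdle and Nixdorf 1987, Nazin et al. 1992). Repeated use of a record, our main difficulty, does not arise in either setting.

Nearest-neighbor trajectories also appear in off-policy evaluation. Fonteneau et al. (2010) delete each record after using it. Giegrich et al. (2023) keep the records, choose randomly among a growing number of neighbors, and work over a fixed horizon.

The closest precedent for our mechanism is Kong and Tao (2020). They show that deterministic gradient descent on a multiscale objective can behave stochastically when its steps do not resolve the small scale. They compare invariant distributions as that scale vanishes, and find that chaos begins at steps comparable to it. Here the critical step is polynomially larger than the small scale. Trapping of deterministic walks in random lattice environments is studied by Matic and Sivakoff (2014) and Collevecchio et al. (2019).

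Our freezing proof adapts the local-modification counting argument familiar from percolation. To our knowledge, both the consistency of CGD for fixed $k$ and the exponent $a^*$ are new.

## 3 Preliminary

### 3.1 Problem Setting and Assumptions

The set $\mathcal X$ is compact and convex. The target covariate $z$ and the initial point $x^0$ are fixed. The records are i.i.d., and $Y_i$ has conditional law $P_{U_i}$ given $U_i=(X_i,Z_i)$. We call $U_i$ a *design point* and $Y_i$ its *label*.

ASSUMPTION 1 **(Loss).** *Each $l(\cdot,y)$ is $\gamma$-strongly convex, $\|\nabla l\|\le G$, and*
$$\|\nabla l(x,y)-\nabla l(x',y')\|\le\beta\|x-x'\|+\beta'\|y-y'\|.$$

ASSUMPTION 2 **(Sensitivity).** *The Wasserstein-1 distance satisfies*
$$W_1(P_{x,z},P_{x',z'})\le\varepsilon\|x-x'\|+\varepsilon'\|z-z'\|,$$
*and $A:=\gamma-\varepsilon\beta'>0$.*

A stable point $x_{PS}$ minimizes $x\mapsto\mathbb E_{P_{x_{PS},z}}[l(x,Y)]$. Write $V(x)=\|x-x_{PS}\|$.

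ASSUMPTION 3 **(Coverage).** *There are a stable point and $r_0>0$ such that $\mathcal B=\{V\le V(x^0)+2r_0\}$ lies in the interior of $\mathcal X$. The design points have a density bounded away from zero and infinity on a neighborhood of $\mathcal B\times\{z\}$.*

Let $F(x)=\mathbb E_{P_{x,z}}[\nabla l(x,Y)]$. Since $F(x_{PS})=0$, strong convexity and Kantorovich–Rubinstein duality give

$$F(x)^\top(x-x_{PS})\ge A\,V(x)^2. \tag{2}$$

ASSUMPTION 4 **(Non-degenerate Noise).** *There are $\kappa,r_1>0$ such that:*

*(a) For all $x$ and $u$, the law of $\nabla l(x,Y)$ under $P_u$ has a density on $\mathbb R^d$ bounded by $\kappa$.*

*(b) For $x$ near $x^0$ and $u$ near $(x^0,z)$, this density is at least $1/\kappa$ on $B(0,r_1)$.*

Part (b) allows a single record to point in any direction. It is used only to prove freezing.

### 3.2 Weighted Sample Average Approximation

Let $S(x)$ index the $k$ design points nearest to $(x,z)$, with ties broken by the lexicographic order of the design points. The wSAA objective is
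$$\hat g(x)=\frac1k\sum_{i\in S(x)}l(x,Y_i).$$
For fixed $k$, minimizing it selects a neighborhood with unusually favorable labels.

PROPOSITION 1 **(Failure of Exact wSAA).** *Let $l(x,y)=\frac12\|x\|^2-x^\top y$ and $p=0$. Let $X$ be uniform on $\mathcal X=B(0,3)$. Let $Y$ be independent of $X$ and uniform on $B(\mu,1)$, where $\|\mu\|=1/2$. If $\hat g(\hat x)\le\inf\hat g+o(1)$, then $g(\hat x)-\min g\to1/2$ in probability.*

With $x^0=0$, this instance satisfies Assumptions 1–4, and its stable point $\mu$ is optimal.

## 4 Contextual Gradient Descent with a Fixed Number of Neighbors

We analyze Algorithm 1 of Liu et al. with a constant step size:

$$x^{t+1}=\Pi_{\mathcal X}\Big(x^t-\frac\eta k\sum_{i\in S(x^t)}\nabla l(x^t,Y_i)\Big),\qquad\eta=N^{-a}. \tag{3}$$

The following heuristic explains the threshold. The map $S(\cdot)$ is constant on cells of width about $\rho\approx N^{-1/m}$. If $K=\eta/\rho$ is large, most steps land in a new cell and use new labels. Reaching $x_{PS}$ takes about $1/\eta$ such steps.

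Occasionally the iterate lands in a cell whose gradient has size $1/K$. It then moves by only about one cell width. If $d+1$ adjacent cells have gradients this small, pointing suitably, they pass the iterate among themselves forever. Each of these gradients has probability about $K^{-d}$, so a trap is met after about $K^{d(d+1)}$ steps. Solving $K^{d(d+1)}=1/\eta$ gives $a=a^*$.

A proof must rule out every more likely trap, including long cycles through distant cells. It must also control the iterate after the records near $x_{PS}$ have been used many times.

## 5 Convergence Analysis

### 5.1 Convergence under Large Step Sizes

THEOREM 1 **(Consistency).** *Fix $k\ge1$ and $0<a<a^*$. Suppose Assumptions 1–3 and 4(a) hold.*

*(i) For every $\zeta>0$ there is $c_\zeta>0$ such that, w.h.p.,*
$$\sup_{t\ge N^{a+\zeta}}\|x^t-x_{PS}\|\le N^{-c_\zeta}.$$

*(ii) If $a<d/((2d+3)m)$, then w.h.p.*
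$$\sup_{t\ge\eta^{-3/2}}\|x^t-x_{PS}\|\le3\sqrt\eta\,\log^2N.$$

The number of iterations in (i) is optimal up to the factor $N^\zeta$, because each step has length at most $G\eta$. In (ii), the error has the usual $\sqrt\eta$ scale of stochastic gradient descent with fresh data, up to logarithms. We do not claim that these rates are minimax.

Suppose also that $l$ is $L_y$-Lipschitz in $y$. Theorem 4.3 of Perdomo et al. (2020) then gives $\|x^*-x_{PS}\|\le2L_y\varepsilon/\gamma$ for every minimizer $x^*$ of (1). The triangle inequality yields the next statement.

COROLLARY 1 **(Distance to the Optimum).** *Under these conditions, w.h.p.,*
$$\sup_{t\ge N^{a+\zeta}}\|x^t-x^*\|\le\frac{2L_y\varepsilon}{\gamma}+N^{-c_\zeta}.$$

Thus one neighbor attains the limiting bound that Theorem 3 of Liu et al. obtains from consistent weights.

REMARK 1. Assumption 4(a) cannot simply be dropped. Take $p=0$, $k=1$ and $l=\frac12\|x-y\|^2$, and let $Y$ equal $X$ or $0$ with equal probability. Then $A=1/2$ and $x_{PS}=0$. A cell with $Y_i=X_i$ is convex and contains $Y_i$, so (3) never leaves it. Each new cell is of this kind with probability $1/2$, and CGD freezes for every $a>0$.

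### 5.2 Freezing under Small Step Sizes

For $a>a^*$, define
$$\chi=\min\{(d^2+d+1)(a-a^*),\ 1/m\}.$$
The two expressions agree at $a=1/m$.

THEOREM 2 **(Freezing).** *Fix $k\ge1$, $a>a^*$ and $\zeta>0$. Suppose Assumptions 1–4 hold and $x^0\ne x_{PS}$.*

*(i) If $a<1/m$ or $k=1$, then w.h.p.*
$$\sup_{t\ge0}\|x^t-x^0\|\le N^{-\chi+\zeta}.$$

*(ii) If $a<1/m$, then w.h.p.*
$$\limsup_{t\to\infty}\|x^t-x_{PS}\|\le\|x^0-x_{PS}\|-N^{-\chi-\zeta}.$$

Together the two parts identify the exponent of the distance traveled when $a<1/m$. Running longer cannot compensate for a small step size, and a larger constant $k$ does not move the transition.

## 6 Conclusion and Future Directions

CGD does not need an accurate gradient estimate at any single decision. Its own motion does the averaging, provided the step size exceeds an explicit power of the sample size.

We leave open the critical exponent $a=a^*$, and freezing when both $k\ge2$ and $a\ge1/m$. Other natural questions concern the exact error rate for all $a<a^*$, and the threshold for degenerate gradient noise such as that of the newsvendor.

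## References

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science*, 66 (3), 1025–1044.

Collevecchio, A., K. Hamza, L. Tournier. 2019. A deterministic walk on the randomly oriented Manhattan lattice. arXiv:1904.12751.

Fonteneau, R., S. Murphy, L. Wehenkel, D. Ernst. 2010. Model-free Monte Carlo-like policy evaluation. *AISTATS*.

Giegrich, M., R. Oomen, C. Reisinger. 2023. $K$-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.

Härdle, W., R. Nixdorf. 1987. Nonparametric sequential estimation of zeros and extrema of regression functions. *IEEE Transactions on Information Theory*, 33 (3), 367–372.

Kong, L., M. Tao. 2020. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. *NeurIPS*.

Liu, W., X. Liu, M. Liu, Z.-H. Zhang, H. Qin. n.d. Tackling decision dependency in contextual stochastic optimization. Manuscript.

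Matic, I., D. Sivakoff. 2014. Deterministic walk in an excited random environment. arXiv:1410.4846.

Mendler-Dünner, C., J. Perdomo, T. Zrnic, M. Hardt. 2020. Stochastic optimization for performative prediction. *NeurIPS*.

Nazin, A., B. Polyak, A. Tsybakov. 1992. Optimal and robust kernel algorithms for passive stochastic approximation. *IEEE Transactions on Information Theory*, 38 (5), 1577–1583.

Perdomo, J., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *ICML*, 7599–7609.

Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

# E-Companion

## EC.1 Basic Facts

Throughout, $N$ is sufficiently large. Put
$$\rho=N^{-1/m}\log^2N,\quad D=\lceil\log^{3mk}N\rceil,\quad K=\eta/\rho,\quad\mathcal B_0=\{V\le V(x^0)+r_0\}.$$
A *cell* is a nonempty set $C_S=\{x\in\mathcal B:S(x)=S\}$, which we identify with $S$. Define
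$$\Phi_S(x)=x-\frac\eta k\sum_{i\in S}\nabla l(x,Y_i).$$
This map is $(1+\eta\beta)$-Lipschitz. On $\mathcal B_0$ the projection in (3) is inactive.

Chernoff bounds on a $\rho/4$-net of $\mathcal B$ show that the design w.h.p. has the following property. For every $x\in\mathcal B$, at least $k$ design points lie within $\rho/2$ of $(x,z)$, and at most $\log^{3m}N$ lie within $20\rho$. Call such a design *regular*. Unless stated otherwise we condition on a regular design, so the labels are independent. All bounds are uniform over regular designs.

**(F1)** Cells are convex, since preferring one design point to another is a half-space condition. If $S(x)$ and $S(x')$ intersect, then $\|x-x'\|\le\rho$.

**(F2)** A ball of radius $5\rho$ meets at most $D$ cells.

Consider an orbit of (3) from any starting point. A time is an *innovation* if the orbit then uses a record that it has not used before. Let $t_1<t_2<\cdots$ be these times, with $t_j=\infty$ if there are fewer than $j$, and set $\xi_j=x^{t_j}$. The *successor* of innovation $j$ is $x^{t_j+1}$. Innovation $j$ is a *return* if its successor lies within $5\rho$ of one of $\xi_1,\dots,\xi_j$. While the orbit is in $\mathcal B_0$, two more facts hold.

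**(F3)** Every iterate before $t_{j+1}$ lies within $\rho$ of one of $\xi_1,\dots,\xi_j$. Hence, up to time $t_{j+1}$, the orbit stays within $j(G\eta+\rho)$ of its start. If $j$ is not a return, then $t_{j+1}=t_j+1$, and $\xi_{j+1}$ is more than $4\rho$ from every earlier iterate.

**(F4)** Reveal labels in order of first use, breaking ties by index. Each has its original law given the earlier ones. In particular, given the labels used before $t_j$, the successor of innovation $j$ has density at most $\kappa(k/\eta)^d$.

## EC.2 Proofs

### EC.2.1 Proof of Proposition 1

We have $\hat g(x)\ge\frac12\|x\|^2-x^\top\mu-\|x\|$. The right side has the unique minimizer $3\mu$, with value $-9/8$.

Take $\mathcal B=B(\mu,2)$. Choose $\lceil\rho^{-1/2}\rceil$ points within $O(\sqrt\rho)$ of $3\mu$ that are pairwise more than $\rho$ apart. Their neighbor sets are disjoint by (F1). Since $3\mu$ belongs to the support of $Y$, w.h.p. one of these sets has all its labels in any prescribed neighborhood of $3\mu$. Thus $\inf\hat g\to-9/8$ and $\hat x\to3\mu$ in probability. Finally, $g(x)-\min g=\frac12\|x-\mu\|^2$. ∎

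### EC.2.2 Estimates for All Starting Points

In EC.2.2–EC.2.4 we assume $a<1/m$, so that $\rho\le\eta$. Fix $\zeta_0>0$. Given $\delta$, put $n=\lceil\delta^{-2}\log^2N\rceil$. Call $\delta$ *admissible* if

$$\sqrt\eta\,\log^2N\le\delta\le1/\log N,\qquad n^{d+3}\le K^dN^{-\zeta_0}.$$

We assume this in the next lemmas. It implies $n\eta\to0$. Set $R=\lceil(6d+4)/\zeta_0\rceil$.

LEMMA EC.1. *There are $c_0,C_0>0$ such that, with $h=C_0\eta\delta^{-1}\log N$, the following hold w.h.p. simultaneously for all orbit segments contained in $\mathcal B_0$.*

*(a) At most $R$ of the segment's first $n$ innovations are returns.*

*(b) If $t\le n$, and $x^s,\dots,x^{s+t-1}$ have pairwise disjoint neighbor sets and satisfy $V\ge\delta$, then*
$$V(x^{s+t})\le V(x^s)-c_0\eta\delta t+h.$$

*Proof.* The dynamics are discontinuous, so we count approximate orbits that may branch near cell boundaries.

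**Chains.** Let $\tau=\rho/(nD)$, and let $\mathcal N$ be a maximal $\tau/2$-separated subset of $\mathcal B$. A *chain* is a sequence $(w_1,S_1),\dots,(w_j,S_j)$ with $j\le n$ and $w_1\in\mathcal N$, such that
$$w_i\in\mathcal B,\qquad\operatorname{dist}(w_i,C_{S_i})\le\tau,\qquad S_i\not\subset S_1\cup\dots\cup S_{i-1}.$$
Each link $i\to i+1$ carries one of two marks.

- *Plain:* $w_{i+1}=\Phi_{S_i}(w_i)$.
- *Jump:* $\Phi_{S_i}(w_i)$ is within $6\rho$ of one of $w_1,\dots,w_i$. Moreover, $w_{i+1}\in\mathcal N$ is within $\tau$ of $\Phi_S(C_S)$ for some cell $S\subset S_1\cup\dots\cup S_i$.

The first $n$ or fewer innovations of any segment yield a chain. Take $S_i=S(\xi_i)$. Round $\xi_1$ to $\mathcal N$, use a plain link after each non-return, and round $\xi_{i+1}$ to $\mathcal N$ after each return $i$. Since $(1+\eta\beta)^n\le2$, all approximation errors are at most $\tau$. The link after a return is a valid jump, because the step producing $\xi_{i+1}$ uses only records in $S_1\cup\dots\cup S_i$.

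**Counting extensions.** There are at most $|\mathcal N|D\le N^{3d}$ chains of length one. Fix the cells, marks and net points of a candidate chain of length $j$. Its validity and the point $w_j$ depend only on the labels in $S_1\cup\dots\cup S_{j-1}$. Given these labels, $w'=\Phi_{S_j}(w_j)$ has density at most $C\eta^{-d}$ and lies in $B(w_j,G\eta)$.

Let $\nu$ be the number of cells within $\tau$ of $w'$. It bounds the number of plain extensions. At most $CDK^d$ cells can contribute to $\nu$. By Steiner's formula and monotonicity of intrinsic volumes, the outer $\tau$-collar of a convex set of diameter at most $\rho$ has volume at most $C\tau\rho^{d-1}$. Therefore

$$\mathbb E(\nu-1)^+\le C\eta^{-d}\cdot DK^d\cdot\tau\rho^{d-1}=C/n. \tag{EC.1}$$

A jump is possible with probability at most $CnK^{-d}$. There are then at most $nD$ choices of $S$, at most $C(nD)^d$ choices of $w_{j+1}$, and at most $D$ choices of $S_{j+1}$. The expected number of jump extensions is thus at most $q=C(nD)^{d+2}K^{-d}$. Admissibility gives $nq\le N^{-\zeta_0/2}$.

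**Part (a).** The expected number of chains with at least $R$ jumps is at most
$$nN^{3d}(1+C/n)^n\sum_{i\ge R}(nq)^i\to0.$$
A segment with more than $R$ returns among its first $n$ innovations would produce such a chain.

**Part (b).** Consider only chains with plain links, pairwise disjoint $S_i$, and $V(w_i)\ge\delta/2$. Let $\Delta=(V(w')-V(w_j))/\eta$, so $|\Delta|\le G$. All labels in $S_j$ are new, so their average gradient at $w_j$ has conditional mean $F(w_j)+O(\rho)$. By (2) and concavity of the square root,
$$\mathbb E\Delta\le-AV(w_j)+C\rho+G^2\eta/\delta\le-A\delta/3.$$
Take $\lambda=A\delta/(3G^2)$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\Delta}\le e^{-2c\delta^2}$ with $c=A^2/(36G^2)$. By (EC.1),
$$\mathbb E[\nu e^{\lambda\Delta}]\le e^{-2c\delta^2}+C/n\le e^{-c\delta^2}.$$
Consequently, the sum of $\exp\{\lambda[V(\Phi_{S_t}(w_t))-V(w_1)]/\eta\}$ over these chains of length $t$ has mean at most $N^{3d}e^{-c\delta^2t}$. By Markov's inequality, w.h.p. it is at most $N^{3d+2}e^{-c\delta^2t}$ for every $t\le n$.

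A segment as in (b) is approximated within $\tau$ by such a chain, obtained by rounding only its first point. Taking logarithms proves (b). ∎

Define
$$W=\max\{V,\delta\},\qquad H=3(R+1)h,\qquad\Lambda=\frac{c_0\eta\delta n}{2(R+1)}.$$
Then $\eta=o(h)$, $H=o(\delta)$ and $H=o(\Lambda)$.

LEMMA EC.2. *On the event of Lemma EC.1, the orbit from $x^0$ stays in $\mathcal B_0$, and*
$$W(x^t)\le W(x^s)+H\qquad\text{for all }s\le t. \tag{EC.2}$$
*Let $T$ be the first time that $V\le2\delta$. If $t<T$ and $[s,t)$ contains at least $n$ innovations, then*
$$V(x^t)\le V(x^s)-\Lambda/2. \tag{EC.3}$$

*Proof.* Restart the orbit at a time $s$ with $V(x^s)\le V(x^0)+r_0/2$, and count innovations afresh. By (F3), it stays in $\mathcal B_0$ up to $t_{n+1}$.

Cut the first $n$ innovations after each return. This gives at most $R+1$ stretches of consecutive times, each with pairwise disjoint neighbor sets. Within a stretch, $W$ exceeds its initial value by at most $2h$. To see this, apply Lemma EC.1(b) from the start of the stretch, or from just after the most recent time in it with $V<\delta$.

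Every other iterate up to $t_{n+1}$, and the start of each later stretch, is within $G\eta+\rho\le h$ of an earlier innovation point. Hence $W\le W(x^s)+H$ up to $t_{n+1}$.

If $t_n<\infty$, some stretch has length at least $n/(R+1)$. Remove its first time. Either $V<\delta$ at a remaining time, or Lemma EC.1(b) applies to the remainder. In both cases there is $s'\in(s,t_n+1]$ with
$$W(x^{s'})\le\max\{W(x^s)-\Lambda,\delta\}.$$
Restarting at $s'$ and repeating proves (EC.2) for this $s$. The case $s=0$ shows that every $s$ qualifies as a restart time.

Innovations of the original orbit remain innovations after a restart. In the situation of (EC.3) we therefore have $s'\le t$, and so $W(x^t)\le\max\{W(x^s)-\Lambda,\delta\}+H$. Since $V>2\delta$ before $T$, (EC.3) follows. ∎

### EC.2.3 Excluding Traps

By Lemma EC.2, the orbit descends as long as it keeps finding new records. We now bound the waiting time between them.

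LEMMA EC.3. *Suppose each of $g_1,g_2,\dots\in\mathbb R^d$ has conditional density at most $\kappa$ given its predecessors. Write $\Sigma(\alpha)=\sum_i\alpha_ig_i$. If $\alpha^1,\dots,\alpha^r$ are fixed, linearly independent, finitely supported integer vectors, then $(\Sigma(\alpha^1),\dots,\Sigma(\alpha^r))$ has joint density at most $\kappa^r$.*

*Proof.* Row-reduce the matrix with rows $\alpha^s$, choosing pivot columns from right to left. Each reduced row gives a sum of the form $g_i$ plus a combination of earlier terms, with a different $i$ for each row. Successive conditioning bounds the joint density of these sums by $\kappa^r$.

The original sums are recovered by applying the submatrix of pivot columns. This is an invertible integer matrix, so its determinant has absolute value at least one. The density bound is therefore preserved. ∎

LEMMA EC.4. *Consider the orbit from $x^0$.*

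*(a) W.h.p., any $n$ or fewer consecutive innovations before $T$ include at most $R$ returns.*

*(b) There is $C_1=C_1(d,k,R)$ with the following property. If integers $J=J_N\ge1$ satisfy*
$$J(nD)^{C_1}\big(K^{-d(d+1)}+\rho\big)\to0,$$
*then w.h.p. $\min\{t_{J+1},T\}\le J(nD)^{C_1}$.*

*Proof.* By (EC.3), a return before $T$ must land near one of the latest $n$ innovation points. By (F4), such a landing has conditional probability at most $CnK^{-d}$. The probability that some window contains $R+1$ such landings is at most $N(Cn^2K^{-d})^{R+1}\to0$. This proves (a).

For (b), number the records in order of first use and put $g_i=\nabla l(X_i,Y_i)$. If the orbit finds no further record or leaves $\mathcal B_0$, continue the sequence with independent auxiliary vectors satisfying the same density and norm bounds. By (F4), Lemma EC.3 applies to this sequence.

Steps 1–3 are deterministic consequences of (a) and Lemma EC.2. Step 4 bounds probabilities without conditioning on those events.

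**Step 1: a long wait produces cycles.** For $t_j<T$, let $L_j=\min\{t_{j+1},T\}-t_j$. Suppose $L_j>L\ge2nD$, and consider the walk
$$S(x^{t_j}),\dots,S(x^{t_j+L}).$$
By (EC.3) and (F1), all its records were first used at innovations in $I=\{\max(1,j-n+1),\dots,j\}$. By (F2), it visits at most $nD$ cells.

Decompose its transitions into simple directed cycles, allowing loops, and one simple path of length less than $nD$. For a cycle $\Gamma$, define
$$\alpha_i^\Gamma=\#\{S\in\Gamma:i\in S\}\in\{0,\dots,D\}.$$

**Step 2: there are few possible cycle vectors.** Call $e\in I$ *crowded* if another $\xi_{e'}$ with $e'\le j$ lies within $5\rho$ of $\xi_e$. Call it *late* if this happens for some $e'<e$.

If $e$ is late, then $e-1$ is a return, so at most $R$ indices in $I$ are late. The other innovation points are $5\rho$-separated, and each crowded one among them lies within $5\rho$ of a late one. Hence at most $(1+3^d)R$ indices are crowded.

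Suppose $e$ is uncrowded. All records of $S(\xi_e)$ are then first used at $t_e$. Any iterate of the walk within $2\rho$ of $\xi_e$ has cell $S(\xi_e)$. Indeed, each of its records was used at an innovation point within $3\rho$ of $\xi_e$, which must be $\xi_e$ itself. In particular, $\alpha^\Gamma$ is constant on $S(\xi_e)$, with value $\mathbf 1\{S(\xi_e)\in\Gamma\}$.

Suppose also that $e+1\in I$ is uncrowded and $e$ is not a return. Every step from the cell $S(\xi_e)$ lands within $2\rho$ of $\xi_{e+1}$. Thus a cycle containing $S(\xi_e)$ also contains $S(\xi_{e+1})$.

Cut $I$ at the crowded indices and the returns. On each remaining interval, $\alpha^\Gamma$ is a nondecreasing sequence of zeros and ones. It follows that $\alpha^\Gamma$ changes value at most $C'=C'(d,k,R)$ times.

Let $\ell\le kj$ be the number of records used through time $t_j$. Every $\alpha^\Gamma$ belongs to the deterministic family $\mathcal A_\ell$ of vectors supported on $(\ell-kn,\ell]$, with entries in $\{0,\dots,D\}$ and at most $C'$ changes. This family has at most $(nD)^C$ members. For the rest of the proof, exponents $C$ depend only on $d,k,R$.

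**Step 3: the cycles force small sums.** Each transition satisfies
$$x^{t+1}-x^t=-\frac\eta k\sum_{i\in S(x^t)}g_i+O(\eta\rho).$$
Along a cycle, the endpoint of each transition and the starting point of the next lie in the same cell. The displacements therefore sum to a vector of norm at most $|\Gamma|\rho$, and

$$\|\Sigma(\alpha^\Gamma)\|\le CnD/K. \tag{EC.4}$$

The simple path shows that $\|x^{t_j+L}-x^{t_j}\|\le CnD\eta$. Summing over all transitions, with cycles counted with multiplicity, gives
$$\Big\|\sum_\Gamma\Sigma(\alpha^\Gamma)\Big\|\le C(nD+L\rho).$$

By Carathéodory's theorem for cones, $\sum_\Gamma\alpha^\Gamma=\sum_{s=1}^r\mu_s\alpha^s$, where $\mu_s>0$ and the $\alpha^s$ are linearly independent cycle vectors. Comparing coordinate sums gives $\sum_s\mu_s\ge(L-nD)/(nD)\ge L/(2nD)$. Hence one of two events occurs:

- $E_\ell$: some $d+1$ independent vectors in $\mathcal A_\ell$ all satisfy (EC.4).
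- $E_{\ell,L}$: for some $r\le d$ independent vectors in $\mathcal A_\ell$, the convex hull of their sums $\Sigma(\alpha^s)$ is within $\omega_L=C(nD)^2(L^{-1}+\rho)$ of zero.

**Step 4: probabilities.** Lemma EC.3 and a union bound give
$$\mathbb P(E_\ell)\le(nD)^CK^{-d(d+1)}.$$
On $E_{\ell,L}$, the sum with the largest convex weight is within $d\omega_L$ of the span of the others. That span has dimension at most $d-1$, and all the sums have norm at most $CnD$. The set of such tuples has volume at most $(nD)^C\omega_L$. Thus
$$\mathbb P(E_{\ell,L})\le(nD)^C(L^{-1}+\rho).$$

Let $\bar L=\lceil1/\rho\rceil$, which exceeds $2nD$. For $C_1$ large enough, w.h.p. none of the events $E_\ell$ and $E_{\ell,\bar L}$ with $\ell\le kJ$ occurs. Different $j$ have different $\ell$, so then
$$\min\{t_{J+1},T\}=\sum_{j\le J,\ t_j<T}L_j\le2nDJ+\sum_{\ell\le kJ}\ \sum_{L=2nD}^{\bar L}\mathbf 1_{E_{\ell,L}}.$$
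The right side has mean at most $J(nD)^C\log N$. Markov's inequality proves (b) after enlarging $C_1$. ∎

### EC.2.4 Proofs of Theorem 1 and Theorem 2(ii)

For Theorem 1, take $J=n(\lceil2V(x^0)/\Lambda\rceil+1)=O(1/(\eta\delta))$. If $t_{J+1}<T$, repeated use of (EC.3) would make $V$ negative. Hence $T\le t_{J+1}$. By (EC.2), $V(x^t)\le3\delta$ for all $t\ge T$. It remains to bound $T$.

**Theorem 1(i).** Fix $\zeta_0=d(1/m-a)/2$, which fixes $R$ and $C_1$. The choice $\delta=N^{-2c_\zeta}$ is admissible for small $c_\zeta$. It gives $J(nD)^{C_1}\le N^{a+C_2c_\zeta}$, with $C_2$ independent of $c_\zeta$.

The inequality $a<a^*$ is equivalent to $a<d(d+1)(1/m-a)$, and it implies $a<1/m$. So Lemma EC.4(b) applies when $c_\zeta$ is small enough, and gives $T\le N^{a+\zeta}$. Finally, $3\delta\le N^{-c_\zeta}$.

**Theorem 1(ii).** Take $\delta=\sqrt\eta\log^2N$, so that $n\le1/\eta$. The hypothesis says that $a(d+3)<d(1/m-a)$, so $\delta$ is admissible for some $\zeta_0>0$.

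Now $J\le\eta^{-3/2}$. By (F4), the probability of a return among the first $J$ innovations in $\mathcal B_0$ is at most $CJ^2K^{-d}\to0$. Without a return, $T\le t_{J+1}=J$.

**Theorem 2(ii).** We may assume $\zeta$ is small. Take $\delta=1/\log N$ and $J=\lceil K^{d(d+1)}N^{-\zeta/2}\rceil$. Then $nD=N^{o(1)}$ and $\eta K^{d(d+1)}=N^{-\chi+o(1)}$, so Lemma EC.4(b) applies.

If $T<\infty$, then eventually $V\le3\delta$, which suffices. Otherwise $t_{J+1}<\infty$. By (EC.2) and (EC.3), every later iterate satisfies
$$V(x^t)\le V(x^0)-\lfloor J/n\rfloor\Lambda/2+H\le V(x^0)-N^{-\chi-\zeta}.\qquad∎$$

### EC.2.5 Constructing a Trap

We now allow any $a>a^*$. Put
$$\bar K=\max\{K,1\},\qquad\sigma=\frac{N^{-1/m}}{D\log N},\qquad b=\theta\sigma,$$
where $\theta\le1/10$ is a small constant depending only on $d$.

A point $v$ is *clear* if no design point lies within $3\sqrt d\,\sigma$ of $(v,z)$. A *site* is a clear iterate of the orbit from $x^0$. When $k\ge2$, we also require a site to be more than $\rho$ from all earlier iterates.

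We add $k+d$ records to the dataset. Let $e_0=0$, let $e_1,\dots,e_d$ be the standard basis, and let $\mathbf 1$ be the all-one vector. The added records are *positioned at $v$* if:

- the first $k-1$, called *core* records, have design points within $b$ of $(v,z)$;
- the other $d+1$, called *switches*, have design points $U'_j=(X'_j,Z'_j)$ within $b$ of $(v+\sigma(e_j-\frac12\mathbf 1),z)$, for $j=0,\dots,d$.

LEMMA EC.5. *Let $v$ be a site reached before the orbit leaves a ball of radius $o(1)$ around $x^0$. Condition on the original data and on added design points positioned at $v$. With probability at least $N^{-o(1)}\bar K^{-d(d+1)}$, the records used infinitely often by CGD on the enlarged dataset are exactly the added ones.*

*Proof.* **Entry.** At every point of $B(v,\sigma/10)$, the core records are closer than the switches, and the switches are closer than all original records.

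If $k\ge2$, the added design points are more than $\rho/2$ from all earlier iterates. The new orbit therefore reaches $x'=v$ unchanged.

If $k=1$, let $x'$ be the first original iterate whose nearest neighbor in the enlarged dataset is an added record. It occurs no later than $v$, satisfies $\|x'-v\|\le\rho$, and does not depend on the added labels. Again the new orbit reaches $x'$ unchanged.

Renumber the switches so that switch $0$ is the nearest to $x'$. Let $\mathcal H$ be the convex hull of $x'$ and $B(v,\sigma/10)$. Throughout $\mathcal H$, the neighbors are the core records and the nearest switch. For $k\ge2$ this was just observed. For $k=1$ it holds because the set where switch $0$ is preferred to every original record is convex, and contains both $x'$ and the ball.

**Coordinates.** For $j=1,\dots,d$, define
$$u_j(x)=\frac{\|(x,z)-U_0'\|^2-\|(x,z)-U_j'\|^2}{2\sigma}.$$
The map $u$ is affine, and its linear part $M$ has rows $(X'_j-X'_0)^\top/\sigma$. These are within $2\theta$ of the edges at one vertex of the standard simplex. For small $\theta$, both $\|M\|$ and $\|M^{-1}\|$ are therefore at most a constant $C_d$. Also $\|u(v)\|_\infty\le\sqrt d\,b$.

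Switch $0$ can be nearest only if $u\le0$ coordinatewise. Switch $j\ge1$ can be nearest only if $u_j\ge0$. Set
$$u^0=u(x')\le0,\qquad Q=\Big\lceil\frac\rho b\max\Big\{1,\frac\rho\eta\Big\}\Big\rceil,\qquad\lambda_j=\frac{b-u_j^0}{Q},\qquad\omega=\frac{b}{2(2d+1)Q}.$$
Then $b/Q\le\lambda_j\le C_d\rho/Q\le C_db$.

**Labels.** We ask that, throughout $\mathcal H$ and up to an error of $\omega$ in each coordinate,

- a step using switch $0$ changes $u$ by $(\lambda_1,\dots,\lambda_d)$;
- a step using switch $j\ge1$ changes $u$ by $-\lambda_je_j$.

The required average gradients have norm at most $C\rho/(Q\eta)\le Cb/\rho=o(1)$. The permitted gradient error is of order
$$\omega/\eta\asymp(b/\rho)^2/\bar K=N^{-o(1)}/\bar K.$$
Each gradient varies by $O(\rho)$ across $\mathcal H$, which is negligible in comparison.

With probability bounded below, all core gradients at $v$ have norm at most $r_1/(2k)$. Given them, it suffices that each switch gradient at $v$ lie in a specified ball of radius $c\omega/\eta$ inside $B(0,r_1)$. By Assumption 4(b), this has probability at least $N^{-o(1)}\bar K^{-d(d+1)}$.

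**Confinement.** We show by induction that the orbit remains in $\mathcal H$. A *round* consists of one step using switch $0$ and all following steps before the next use of switch $0$. Each round starts with $u\le0$.

No switch is used three times in a round. At the first third use, say of switch $j$, at most $2d+1$ steps would have occurred, giving
$$u_j\le\lambda_j-2\lambda_j+(2d+1)\omega<0,$$
a contradiction. So a round has at most $2d+1$ steps, and its total error in coordinate $j$ is at most $b/(2Q)\le\lambda_j/2$.

Consider the position after any step of round $r\ge1$, and put $\vartheta=r/Q$. Since $u_j^0+r\lambda_j=(1-\vartheta)u_j^0+\vartheta b$, we have

$$\min\{(1-\vartheta)u_j^0,\,-2\lambda_j\}\le u_j\le\min\{(1-\vartheta)u_j^0+2\vartheta b,\ 2\lambda_j\}. \tag{EC.5}$$

The upper bounds follow by summing increments from $x'$ and from the start of the round, respectively. If switch $j$ has not been used, summing increments gives $u_j\ge(1-\vartheta)u_j^0$. If it has, its last use began at $u_j\ge0$. Then $u_j\ge-2\lambda_j$ for the rest of that round, and each later round, complete or partial, makes a positive net contribution.

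If $r\le Q-2$, then $-2\lambda_j\ge(1-\vartheta)u_j^0-2\vartheta b$. By (EC.5), the position is $(1-\vartheta)x'+\vartheta x''$ for some $x''$ with $\|u(x'')\|_\infty\le2b$. Such a point $x''$ is within $C_db$ of $v$.

If $r>Q-2$, then $(1-\vartheta)u_j^0\ge-2\lambda_j$. Hence $|u_j|\le2\lambda_j$, and the position itself is within $C_db$ of $v$.

Choose $\theta$ so that $C_db\le\sigma/10$. In both cases the position lies in $\mathcal H$, which closes the induction.

There are infinitely many rounds. If some switch $j\ge1$ were eventually unused, $u_j$ would grow by at least $\lambda_j/2$ per round, contradicting (EC.5). Thus exactly the added records are used infinitely often. ∎

### EC.2.6 Proof of Theorem 2(i)

We may assume $\zeta<\chi$. Put
$$J=\lceil N^{\zeta/2}\bar K^{d(d+1)}\rceil,\qquad r_N=4J(G\eta+\rho)=N^{-\chi+\zeta/2+o(1)}.$$
Let $\mathcal E$ be the event that the design is regular and that, before any exit from $B(x^0,r_N)$, the orbit has at least $J/(2D)$ sites pairwise more than $2b$ apart.

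**Step 1: $\mathcal E$ is unlikely.** Here we do not condition on the design. Draw $k+d$ further independent records. By exchangeability, the probability that exactly these records are used infinitely often is at most $\binom{N+k+d}{k+d}^{-1}$.

The added records are positioned at a given site with probability at least $(cb^m)^{k+d}=N^{-(k+d)-o(1)}$. For sites more than $2b$ apart, these events are disjoint. Lemma EC.5 gives
$$\mathbb P(\mathcal E)\,\frac J{2D}\,N^{-(k+d)-o(1)}\,\bar K^{-d(d+1)}\le\binom{N+k+d}{k+d}^{-1}.$$
Thus $\mathbb P(\mathcal E)\le N^{-\zeta/2+o(1)}\to0$.

**Step 2: an exit implies $\mathcal E$, outside an event of vanishing probability.** By (F3), an orbit that exits $B(x^0,r_N)$ first makes $J$ innovations whose successors lie in that ball.

Suppose $a\le1/m$. The unclear points within one step of an innovation point have volume at most $CD\bar K^d\sigma^d$. By (F4), the successor is unclear with conditional probability at most
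$$CD\big(\sigma/\min\{\eta,\rho\}\big)^d\le C/\log N.$$
By Markov's inequality, w.h.p. at most $J/4$ of the first $J$ successors are unclear.

*Case $a<1/m$.* Apply Lemma EC.4(a) with $\delta=1/\log N$. These innovations occur before $T$, since $x^0\ne x_{PS}$ and $r_N\to0$. Hence at most $R(J/n+1)=o(J)$ of them are returns. By (F3), the clear successors of the others are sites, pairwise more than $4\rho$ apart. There are at least $J/2$ of them.

*Case $a=1/m$ and $k=1$.* Here $G\eta\le\rho$. Distinct innovations have distinct cells, so by (F2) a ball of radius $2b$ contains the successors of at most $D$ innovations. Greedy selection among the clear successors gives $J/(2D)$ separated sites.

*Case $a>1/m$ and $k=1$.* Here $G\eta\le\sigma$. Suppose the orbit visits $x$ and later leaves $B(x,\rho)$. The distances from $x$ of the intervening iterates are $\sigma$-dense in $[0,\rho]$. If all these iterates were unclear, regularity would let us cover $[0,\rho]$ by $D$ intervals of length $C\sigma$. This is impossible because $D\sigma=o(\rho)$.

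Apply this observation when the distance from $x^0$ first reaches each of $0,4\rho,\dots,4(J-1)\rho$. It gives $J$ sites, pairwise more than $\rho$ apart.

In every case, the probability of ever leaving $B(x^0,r_N)$ is at most $\mathbb P(\mathcal E)+o(1)\to0$. Since $r_N\le N^{-\chi+\zeta}$, the proof is complete. ∎
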